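\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\DB}{\mathrm{DB}}
\newcommand{\HG}{\mathcal{H}}
\newcommand{\vars}{\mathit{vars}}
\newcommand{\adw}{\mathit{adw}}
\newcommand{\Acc}{\mathit{Acc}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\alg}{\texttt{Compute-Scheme}}

\begin{document}

\title{Tree Projections and Submodular Width:\\ Polynomial-Size Factorizations and Approximate Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Structural decomposition methods solve a constraint satisfaction problem (CSP) by arranging small subproblems, called views, into a tree projection. Given such a tree, all solutions can be stored in a polynomial-size circuit of unions and products, and their restrictions to any set of output variables can be ranked, sampled, and approximately counted. Bounded submodular width is a more liberal condition that has stayed outside this framework. The published circuits and approximation schemes for it are fixed-parameter or quasi-polynomial.

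We show that polynomial bounds hold on every class of bounded submodular width, for constraints of any arity given as lists of tuples. A Monte Carlo polynomial-time algorithm computes polynomially many incomplete views and a logarithmic-depth tree of alternative tree projections over them. With high probability, every solution fits one of the alternatives. This yields polynomial-size circuits and a fully polynomial randomized approximation scheme for counting the answers of conjunctive queries of bounded submodular width, with no restriction on the existentially quantified variables. It also yields sampling, and ranked enumeration under any single monotone operator. Together with a known lower bound, it shows unconditionally that a recursively enumerable class of hypergraphs admits polynomial-size circuits if and only if its submodular width is bounded.
\end{abstract}

\section{Introduction}

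\subsection{Answers to Constraint Satisfaction Problems}

A CSP instance consists of variables and of constraints, each listing the tuples of values allowed on some of the variables. A solution is an assignment that all constraints allow. In many applications only a set $O$ of \emph{output variables} matters, and the restrictions of the solutions to $O$ are the \emph{answers}. Equivalently, the instance is a conjunctive query over a database, in which the variables outside $O$ are existentially quantified.

There may be exponentially many answers. One then wants the best few, or a random one, or their number, or a compact representation from which all these can be obtained. The standard representation is a circuit of unions and Cartesian products, known as a factorized representation in databases~\cite{OZ} and as a DNNF circuit in knowledge compilation~\cite{Dar}.

Existential variables make counting much harder, because different answers may have very different numbers of witnesses. Exact counting is $\#\mathrm{P}$-hard already on acyclic instances~\cite{PS}. The appropriate goal is therefore a \emph{fully polynomial randomized approximation scheme} (FPRAS). Arenas, Croquevielle, Jayaram, and Riveros~\cite{ACJR} gave one for bounded hypertree width. Focke, Goldberg, Roth, and \v{Z}ivn\'y~\cite{FGRZ} extended it to bounded fractional hypertree width.

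\subsection{Tree Projections and Submodular Width}

These width measures are instances of one idea. A polynomial number of subproblems, the views, are solved first. Portions of them are then arranged into an acyclic instance covering all constraints, called a \emph{tree projection}~\cite{GS}. Gottlob, Greco, and Scarcello~\cite{GGS} studied optimization, ranked answers, and parallel evaluation in this generality. They pointed out one width measure that the framework does not capture, namely \emph{submodular width}~\cite{M13}.

The exception matters. Bounded submodular width is strictly more general than bounded fractional hypertree width~\cite{M11,M13}, and small circuits do not exist beyond it~\cite{BV}. Its strength comes from using different decompositions for different solutions. The algorithms that exploit it~\cite{M13,ANS,AC} do so with an overhead that is at least exponential in the number of variables. Accordingly, one has circuits of fixed-parameter size~\cite{BV} and a fixed-parameter approximation scheme~\cite{FGRZ}. The overhead can be traded for quasi-polynomial time by passing to a fractional hypertree decomposition of logarithmic width~\cite{KLSSX,Lan}. Polynomial bounds have been published under additional restrictions that make the two widths bounded together~\cite{Lan}.

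We ask whether this overhead is necessary, or whether the polynomial circuits and approximation schemes that a tree projection provides exist for all classes of bounded submodular width.

\subsection{Contributions}

We show that they do. Two changes to the framework suffice. Views are allowed to be incomplete, and the single tree is replaced by a tree of alternatives, so that each solution can choose its own tree projection. We call the resulting object a \emph{projection scheme}.

Let $\|I\|$ be the size of an instance with explicitly listed relations, and let $N\geq2$ bound the number of tuples per relation. Let $w\geq 2$ bound the submodular width, or even just the adaptive width, which is never larger.

\begin{itemize}
\item[$\rhd$] A randomized algorithm computes, in time $\|I\|^{O(1)}N^{O(w\log w)}$, a projection scheme of logarithmic depth that accepts all solutions with high probability (Theorem~\ref{thm:main}). It needs neither $w$ nor a decomposition as input. The scheme gives a circuit for the answers over any set of output variables (Corollary~\ref{cor:circuit}).

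\item[$\rhd$] On every class of bounded submodular width, counting the answers has an FPRAS, and answers can be sampled almost uniformly in polynomial time (Theorem~\ref{thm:fpras}). The query is part of the input, and the output variables are arbitrary.

\item[$\rhd$] A recursively enumerable class of hypergraphs has polynomial-size circuits if and only if its submodular width is bounded (Theorem~\ref{thm:dichotomy}). The ``only if'' part is due to Berkholz and Vinall-Smeeth~\cite{BV}.

\item[$\rhd$] On classes of bounded submodular width, the problems \textsc{Max} and \textsc{Top}-$K$ of~\cite{GGS} have randomized polynomial-time and polynomial-delay algorithms, for every valuation that combines weights on constraint scopes by a single monotone operator. For a fixed number of non-negative additive criteria, approximate Pareto sets can be computed as well (Theorem~\ref{thm:opt}).
\end{itemize}

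The technical difficulty is as follows. Bounded width provides cheap \emph{fractional} cuts, but rounding one of them to a cut that is cheap for all solutions loses a logarithmic factor in the exponent~\cite{KLSSX}. A random rounding is cheap for any fixed solution. However, the costs of nested cuts add up, and rebalancing them separately for each solution creates too many subproblems. We fix all fractional cuts in advance and show that, for every solution, a constant fraction of the roundings place the new cost away from the old one. A constant number of random alternatives per node is then enough.

\paragraph{Organization} Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:basic} introduces projection schemes and fractional cuts. Section~\ref{sec:main} presents and analyzes the algorithm, and Section~\ref{sec:apps} derives its consequences. Sections~\ref{sec:related} and~\ref{sec:concl} discuss related work and open questions. One rounding lemma is proved in the Appendix.

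\section{Preliminaries}\label{sec:prelim}

\paragraph{Constraint Formulas}
As in~\cite{GGS}, an instance is a pair $I=(\Phi,\DB)$, where $\Phi$ is a conjunction of atoms and $\DB$ lists a relation $R_e$ for each atom $e$. Let $V$ be the set of variables and $E$ the set of atoms, and put $m=|E|$. We write $v\in e$ if $v$ occurs in $e$. We assume that $m\geq2$, that every variable occurs in some atom, and that $|R_e|\leq N$ for all $e$, where $2\leq N\leq\|I\|$. The restriction of an assignment $\sigma$ to a set $W$ is $\sigma[W]$. The set of solutions is $\Phi^{\DB}$, and the set of answers over $O\subseteq V$ is $\Phi^{\DB}[O]$.

For $A\subseteq E$, let $\vars(A)$ be the set of variables occurring in $A$. The \emph{boundary} of $A$ is $\partial A=\vars(A)\cap\vars(E\setminus A)$. For a real function $f$ on atoms or on variables, $f(A)$ is the sum of its values on $A$. We write $\mathbf 1_A$ for an indicator function and $(t)_+$ for $\max\{t,0\}$.

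\paragraph{Structural Properties}
The hypergraph $\HG$ of $\Phi$ has the variables as nodes and the scopes of the atoms as hyperedges. A \emph{tree decomposition} is a tree of sets of variables, called bags, such that each scope lies in a bag and the bags containing any given variable form a subtree. If each bag lies in the scope of a view, the bags form a \emph{tree projection} with respect to those views.

For a function $b$ on sets of variables, the $b$-width of $\HG$ is the minimum, over all tree decompositions, of the largest value of $b$ on a bag. The \emph{submodular width} is the maximum $b$-width over all monotone submodular $b$ with $b(\emptyset)=0$ and with value at most $1$ on every scope.

A \emph{fractional independent set} is a map $c:V\to[0,1]$ with $\sum_{v\in e}c(v)\leq1$ for every atom $e$. The \emph{adaptive width} $\adw(\HG)$ is the maximum $c$-width over these maps. By definition it is at most the submodular width. The two widths are bounded on the same classes~\cite{M13}.

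\paragraph{Factorized Representations}
A \emph{circuit} is a directed acyclic graph in which every gate computes a set of assignments to a fixed set of variables. An input gate computes a single assignment $v/a$, the empty assignment, or the empty set. A $\cup$-gate takes the union of inputs over the same variables. A $\times$-gate takes the Cartesian product of inputs over disjoint sets of variables. Fan-in is unbounded, and unions need not be disjoint.

\section{Projection Schemes and Basic Results}\label{sec:basic}

\subsection{Formal Framework}

\begin{defn}
A \emph{projection scheme} is a rooted tree in which every node $s$ has a \emph{region} $A_s\subseteq E$ and a \emph{partial view} $T_s$, which is a set of assignments to $\partial A_s$. The root has region $E$, and the region of each leaf has at most one atom. The children of an internal node $s$ are grouped into pairs, called \emph{splits}. The two regions of each split partition $A_s$, and one of them may be empty.

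A \emph{selection} is obtained by starting at the root and keeping exactly one split at each internal node that is reached. A solution $\sigma$ is \emph{accepted} if some selection has $\sigma[\partial A_s]\in T_s$ at all of its nodes $s$.
\end{defn}

Every selection is a tree decomposition. The bag of a node with chosen split $(s_0,s_1)$ is $\partial A_{s_0}\cup\partial A_{s_1}$, and the bag of a leaf $s$ is $\vars(A_s)$. A scheme thus describes many tree projections over one small set of views. In contrast with the legal databases of~\cite{GGS}, a partial view may miss the restriction of a solution.

\begin{example}
Let $\Phi=r_1(A,B)\wedge r_2(B,C)\wedge r_3(C,D)\wedge r_4(D,A)$. Give the root two splits, one with boundary $\{A,C\}$ and one with boundary $\{B,D\}$. Following~\cite{AYZ}, call a value of $B$ heavy if it occurs in more than $\sqrt N$ tuples of $r_2$. Solutions in which $B$ is not heavy use at most $N^{3/2}$ pairs on $\{A,C\}$. The other solutions use at most $N^{3/2}$ pairs on $\{B,D\}$. Each solution can choose its split accordingly. In a disjoint union of many such cycles the choices are independent, so alternatives are useful throughout the tree and not only at its root.
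\end{example}

\begin{proposition}\label{prop:circuit}
From a projection scheme of depth $D$ and a set $O\subseteq V$, one can compute in polynomial time a circuit of depth $O(D+1)$ for the set $\{\sigma[O]\mid\sigma\text{ is an accepted solution}\}$.
\end{proposition}

\begin{proof}
For $\alpha\in T_s$, let $\Acc(s,\alpha)$ be the set of assignments to $\vars(A_s)$ that extend $\alpha$, satisfy the atoms of $A_s$, and are accepted by the subtree at $s$. At a leaf with region $\{e\}$, these are the tuples of $R_e$ extending $\alpha$. At a leaf with empty region, there is only the empty assignment.

For a split $(s_0,s_1)$ of $s$, the variables shared by $A_{s_0}$ and $A_{s_1}$ lie in both boundaries, and $\partial A_s\subseteq\partial A_{s_0}\cup\partial A_{s_1}$. Hence
\begin{equation}\label{eq:rec}
\Acc(s,\alpha)=\bigcup\ \{\sigma_0\cup\sigma_1\mid\sigma_0\in\Acc(s_0,\alpha_0),\ \sigma_1\in\Acc(s_1,\alpha_1)\},
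\end{equation}
where the union is over all splits of $s$ and all $\alpha_0\in T_{s_0}$, $\alpha_1\in T_{s_1}$ such that $\alpha,\alpha_0,\alpha_1$ agree pairwise on common variables. Every pair $\sigma_0,\sigma_1$ in~\eqref{eq:rec} is automatically consistent.

Let each output variable be owned by one atom containing it. Restrict $\Acc(s,\alpha)$ to the variables owned by $A_s$. Then~\eqref{eq:rec} becomes a union of Cartesian products, and so does the set at each leaf.
\end{proof}

\subsection{Fractional Cuts}

\begin{defn}
A \emph{fractional cut} is a map $\psi:E\to[0,1]$. The \emph{spread} of a variable $v$ is
\[
\Delta(v)=\max_{e\ni v}\psi(e)-\min_{e\ni v}\psi(e).
\]
A \emph{cover} of $\psi$ is a map $\gamma:E\to\mathbb R_{\geq0}$ with $\sum_{e\ni v}\gamma(e)\geq\Delta(v)$ for every $v$. A \emph{threshold} $\theta\in(0,1)$ partitions $E$ into the \emph{sides} $B^0(\theta)=\{e\mid\psi(e)<\theta\}$ and $B^1(\theta)=\{e\mid\psi(e)\geq\theta\}$.
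\end{defn}

The width of the hypergraph is used only through the next lemma. It follows from linear programming and ball growing, as in~\cite{LR,KLSSX}. The Appendix gives a complete proof.

\begin{lemma}\label{lem:cut}
Let $w\geq2$ be an integer and let $k=100w\lceil\log_2(400w)\rceil+1$. Let $p$ be a rational probability distribution on $E$ with $p(e)\leq1/2$ for all $e$. In deterministic polynomial time, one can either report correctly that $\adw(\HG)>w$, or find a fractional cut $\psi$ with a cover $\gamma$ such that
\[
\gamma(E)\leq k,\qquad p(\psi^{-1}(0))\geq\tfrac1{12},\qquad p(\psi^{-1}(1))\geq\tfrac1{12},
\]
and all values of $\gamma$ are multiples of $1/m$.
\end{lemma}

\subsection{The Cost of a Cut for One Solution}\label{sec:cost}

Fix a fractional cut $\psi$ with cover $\gamma$, and order the variables by non-increasing spread. For a threshold $\theta$, let $S=\partial B^0(\theta)=\partial B^1(\theta)$. Every variable in $S$ has positive spread. We predict the values on $S$ one at a time, each from its earlier neighbors.

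Let $v\in S$ and $e\ni v$. The \emph{context} of $v$ in $e$ consists of the variables of $e$ that lie in $S$ and precede $v$. Given an assignment $\sigma$, consider the tuples of $R_e$ that agree with $\sigma$ on this context. Let $f_{e,v}(\sigma)$ be the fraction of them that also agree with $\sigma$ on $v$, or $0$ if there are no such tuples. With the convention $0^0=1$, put
\[
q_v(\sigma)=\prod_{e\ni v}f_{e,v}(\sigma)^{\gamma(e)/\Delta(v)}.
\]
If $\sigma$ is a solution, all the fractions are positive, and we define the \emph{cost} of $\theta$ at an atom $e$ as
\[
\nu_\theta(e)=\gamma(e)\sum_{v\in S,\ v\in e}\frac{-\log_Nf_{e,v}(\sigma)}{\Delta(v)}.
\]
The cost depends on $\sigma$, although the notation omits this. It depends on $\theta$ only through the two sides.

\begin{lemma}\label{lem:cost}
\begin{enumerate}
\item[(a)] If the values on all contexts of $v$ are fixed, the sum of $q_v$ over the values of $v$ is at most $1$.
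\item[(b)] Let $\sigma$ be a solution and $X\subseteq S$. If $C\subseteq E$ contains every atom that has a variable in $X$, then $\prod_{v\in X}q_v(\sigma)\geq N^{-\nu_\theta(C)}$.
\item[(c)] For every solution $\sigma$ and every atom $e$, we have $\int_0^1\nu_\theta(e)\,d\theta\leq3\gamma(e)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The exponents $\gamma(e)/\Delta(v)$ sum to at least $1$. Scaling them down so that they sum to $1$ does not decrease $q_v$. By the weighted inequality of arithmetic and geometric means, $q_v$ is then at most a fixed convex combination of the $f_{e,v}$. Each of these sums to at most $1$.

(b) Take logarithms. All terms in the definition of $\nu_\theta$ are non-negative.

(c) For a set $Z$ of variables of $e$, let $n_Z\geq1$ be the number of tuples of $R_e$ that agree with $\sigma$ on $Z$. The function $g(Z)=\log_N(|R_e|/n_Z)$ is monotone in $Z$ and takes values in $[0,1]$.

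First consider thresholds $\theta=\psi(e)+t$ with $t>0$. The variables of $e$ that lie in $S$ form the set
\[
Z(t)=\{v\in e\mid \max_{e'\ni v}\psi(e')\geq\psi(e)+t\}.
\]
This set shrinks as $t$ grows, and all its members have spread at least $t$. For $j\geq0$ put
\[
g_j(t)=g(\{v\in Z(t)\mid\Delta(v)\geq2^jt\}).
\]
The function $g_j$ is non-increasing and vanishes for $t>1$.

The variables of $Z(t)$ with $2^jt\leq\Delta(v)<2^{j+1}t$ are consecutive in the order of $Z(t)$. Their terms $-\log_Nf_{e,v}(\sigma)$ therefore telescope to $g_j(t)-g_{j+1}(t)$. Since $Z(2t)\subseteq Z(t)$, we have $g_{j+1}(t)\geq g_j(2t)$. Hence
\[
\nu_\theta(e)\leq\gamma(e)\sum_{j\geq0}2^{-j}\,\frac{g_j(t)-g_j(2t)}{t}.
\]
For every $\eta>0$, a change of variable gives
\[
\int_\eta^\infty\frac{g_j(t)-g_j(2t)}{t}\,dt=\int_\eta^{2\eta}\frac{g_j(t)}{t}\,dt\leq\ln2 .
\]
So the thresholds above $\psi(e)$ contribute at most $2\gamma(e)\ln2$.

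For $\theta=\psi(e)-t$, the same argument applies with $Z(t)=\{v\in e\mid\min_{e'\ni v}\psi(e')<\psi(e)-t\}$. The total is at most $4\gamma(e)\ln 2\leq3\gamma(e)$.
\end{proof}

The bound in (c) holds atom by atom, and its right-hand side does not depend on the solution. We can therefore control where the expected cost lies by looking at the hypergraph alone.

\section{Structural Tractability under Bounded Submodular Width}\label{sec:main}

This section proves the following theorem.

\begin{theorem}\label{thm:main}
There is a randomized algorithm that, given an instance $I$ and an integer $r\geq1$, computes a projection scheme of depth $O(\log m)$ which accepts all solutions with probability at least $1-2^{-r}$. Let $w=\max\{2,\lceil\adw(\HG)\rceil\}$. The scheme has $(r\|I\|)^{O(1)}$ nodes, each partial view has $N^{O(w\log w)}$ tuples, and the running time is $(r\|I\|)^{O(1)}N^{O(w\log w)}$. All implied constants are absolute.
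\end{theorem}

For the moment let $w$ be given, and let $k$ be as in Lemma~\ref{lem:cut}. We use the parameters
\[
\kappa=1.04,\qquad\lambda=1.02,\qquad Y=400k,\qquad L=2\cdot10^5\,Y,\qquad D=2\lceil12\ln m\rceil .
\]

\subsection{A Hierarchy of Fractional Cuts}\label{sec:hier}

A \emph{position} is a binary string $u$ of length $|u|\leq D$. We write $u\preceq z$ if $u$ is a prefix of $z$. Each position has a set $F_u\subseteq E$ and a map $y_u:E\to[0,1]$. The set $F_u$ contains every region that can arise at $u$. The map $y_u$ records the covers of earlier cuts, giving more weight to older ones.

At the empty string, $F_u=E$ and $y_u=0$. For $|u|<D$, choose a fractional cut $\psi_u$ with cover $\gamma_u$ as follows.
\begin{itemize}
\item If $|u|$ is even and $y_u(E)\geq2$, apply Lemma~\ref{lem:cut} to $p=y_u/y_u(E)$.
\item If $|u|$ is odd and $|F_u|\geq2$, apply it to the uniform distribution on $F_u$.
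\item Otherwise, let $\psi_u=0$ and $\gamma_u=0$.
\end{itemize}
Let $G_u^0=\{e\mid\psi_u(e)<1\}$ and $G_u^1=\{e\mid\psi_u(e)>0\}$. For every threshold, the side $B_u^i(\theta)$ of $\psi_u$ is contained in $G_u^i$. For $i\in\{0,1\}$, set
\[
F_{ui}=F_u\cap G_u^i,\qquad y_{ui}=\min\{1,\ \kappa\,y_u\mathbf 1_{G_u^i}+\gamma_u\}.
\]
The atoms in $P_u=\{e\mid y_u(e)=1\}$ are called \em{pinned}\em{} at $u$. The algorithm will try all their tuples.

There are $m^{O(1)}$ positions, and all values of the maps $y_u$ are multiples of $1/(25^Dm)$. The hierarchy is therefore computed in deterministic polynomial time.

Suppose that thresholds have been chosen at the positions on the way from $u$ to some $z\succeq u$. Let $A(u,z)$ be the intersection of the sides $B^i_b(\theta_b)$ over all $b,i$ with $u\preceq b$ and $bi\preceq z$. In particular, $A(u,u)=E$. If thresholds are chosen at all positions, then the sets $A(u,z)$ with $z\succeq u$ of any fixed length partition $E$.

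\begin{lemma}\label{lem:hier}
For every choice of thresholds:
\begin{enumerate}
\item[(a)] $|F_u|\leq1$ whenever $|u|=D$;
\item[(b)] $|P_u|\leq y_u(E)\leq Y$ for every $u$;
\item[(c)] $A(u,z)\cap P_u\subseteq P_z$ whenever $u\preceq z$;
\item[(d)] $\gamma_u(A(ui,z)\setminus P_z)\leq Y\kappa^{-d}$ whenever $ui\preceq z$ and $d=|z|-|ui|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) As long as $|F_u|\geq2$, every second step multiplies its size by at most $11/12$, and $(11/12)^{D/2}m\leq1$.

(b) Let $|u|$ be even. In all cases $y_u(G_u^i)\leq\frac{11}{12}y_u(E)+2$. Therefore
\[
y_{uij}(E)\leq\kappa^2\bigl(\tfrac{11}{12}y_u(E)+2\bigr)+(\kappa+1)k\leq0.992\,y_u(E)+3k .
\]
By induction, $y_u(E)\leq375k$ at even lengths. At odd lengths it is at most $375\kappa k+k\leq Y$.

(c) If $e\in G_b^i$, then $y_{bi}(e)\geq\min\{1,\kappa y_b(e)\}$. Apply this along the path from $u$ to $z$.

(d) We have $y_{ui}(e)\geq\min\{1,\gamma_u(e)\}$. By the inequality in (c), $y_z(e)\geq\min\{1,\kappa^d\gamma_u(e)\}$ for every $e\in A(ui,z)$. If $e\notin P_z$, this gives $\gamma_u(e)\leq\kappa^{-d}y_z(e)$. Sum over these atoms and use (b).
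\end{proof}

\subsection{Algorithm \alg}

The algorithm is shown in Figure~\ref{fig:alg}. Each node of the scheme has a position $z$ and inherits one threshold for each proper prefix of $z$. Its region is the intersection of the corresponding sides, so it is contained in $F_z$. By Lemma~\ref{lem:hier}(a), the output is a projection scheme.

\begin{figure}[t]
\centering
\fbox{\parbox{0.93\textwidth}{
\textbf{Input}: an instance $I$ and an integer $r\geq1$.\\
\textbf{Output}: a projection scheme.
\begin{enumerate}
\item Try $w=2,3,\dots$ until the hierarchy of Section~\ref{sec:hier} is built with no report that $\adw(\HG)>w$.
\item Create a root with region $E$, whose position is the empty string.
\item At every node $s$ whose position $u$ has $|u|<D$, repeat $400$ times with fresh randomness:
\begin{itemize}
\item draw $\theta$ uniformly from $\{(j-\frac12)/M\mid 1\leq j\leq M\}$, where $M=400(m+1)$;
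\item add a split $(s_0,s_1)$, where $s_i$ has position $ui$ and region $A_s\cap B_u^i(\theta)$.
\end{itemize}
\item At every node, compute the partial view of Lemma~\ref{lem:view}.
\item Perform steps 2--4 independently $\lceil m\log_2N\rceil+r$ times, and identify the roots.
\end{enumerate}}}
\caption{Algorithm \alg.}\label{fig:alg}
\end{figure}

To state which solutions a partial view contains, fix a solution $\sigma$. The \emph{load} of $\sigma$ at a node $s$ is a map $\mu_s:E\to\mathbb R_{\geq0}$. It is $0$ at the root. If $s$ has position $u$ and a split $(s_0,s_1)$ with threshold $\theta$, then
\begin{equation}\label{eq:load}
\mu_{s_i}=\mu_s\mathbf 1_{B_u^i(\theta)}+\nu_{u,\theta},
\end{equation}
where $\nu_{u,\theta}$ is the cost of Section~\ref{sec:cost} for $\psi_u$ and $\gamma_u$. So the old load is divided between the two children, and both receive the new cost. Loads are used only in the analysis.

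\begin{lemma}\label{lem:view}
For every node $s$, with position $z$, one can compute in time $\|I\|^{O(1)}N^{O(L)}$ a partial view $T_s$ with at most $N^{Y+2L+1}$ tuples. It contains $\sigma[\partial A_s]$ for every solution $\sigma$ whose load satisfies $\mu_s(E\setminus P_z)\leq2L$.
\end{lemma}

\begin{proof}
Let $B_1,\dots,B_d$ be the sides taken from the root to $s$, and let $\nu_1,\dots,\nu_d$ be the costs of these cuts. Put $S_j=\partial B_j$ and $C_j=B_{j+1}\cap\dots\cap B_d$, with $C_d=E$. By~\eqref{eq:load}, $\mu_s=\sum_j\nu_j\mathbf 1_{C_j}$. Define
\[
W=\bigcup_{j=1}^d\bigl(S_j\cap\vars(C_j)\bigr).
\]
For $v\in W$, let $j(v)$ be the largest $j$ with $v\in S_j\cap\vars(C_j)$. We need three facts.

\emph{(i) $\partial A_s\subseteq W$.} A variable of $\partial A_s$ occurs in an atom of $A_s$ and in an atom outside some $B_j$. Since $A_s\subseteq B_j\cap C_j$, it belongs to $S_j\cap\vars(C_j)$.

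\emph{(ii) Every atom containing $v\in W$ lies in $C_{j(v)}$.} Some atom $e\ni v$ lies in $C_{j(v)}$. Suppose that another atom containing $v$ lies outside $B_l$ for some $l>j(v)$. Since $e\in B_l\cap C_l$, we get $v\in S_l\cap\vars(C_l)$. This contradicts the choice of $j(v)$.

\emph{(iii) If $v'$ is in a context of $v$ for cut number $j(v)$, then $v'\in W$ and $j(v')\geq j(v)$.} Indeed, $v'\in S_{j(v)}$, and $v'$ shares an atom with $v$. By (ii), that atom lies in $C_{j(v)}$.

Now list all assignments to $\vars(P_z)$ that satisfy the pinned atoms, and give each of them weight $1$. There are at most $N^Y$. Extend them to the variables of $W\setminus\vars(P_z)$ one variable at a time, in decreasing order of $j(v)$. Break ties by the variable order of cut number $j(v)$. When $v$ receives a value, multiply the weight by the factor $q_v$ of cut number $j(v)$. By (iii), all its contexts are already assigned. After each variable, keep every assignment of weight at least $N^{-2L}$ and discard every assignment of weight less than $N^{-2L-1}$. This needs only the logarithms of the weights up to a small additive constant, which can be computed in polynomial time.

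By Lemma~\ref{lem:cost}(a), the total weight never exceeds $N^Y$. So at most $N^{Y+2L+1}$ assignments survive each step, which bounds the running time. Using (i), let $T_s$ consist of the restrictions of the final assignments to $\partial A_s$.

Let $\sigma$ be a solution, and let $X_j=\{v\in W\setminus\vars(P_z)\mid j(v)=j\}$. By (ii), every atom with a variable in $X_j$ lies in $C_j\setminus P_z$. By Lemma~\ref{lem:cost}(b), the final weight of $\sigma$ is at least
\[
\prod_jN^{-\nu_j(C_j\setminus P_z)}=N^{-\mu_s(E\setminus P_z)}.
\]
Weights never increase along the way. Hence $\sigma$ survives if $\mu_s(E\setminus P_z)\leq2L$.
\end{proof}

\subsection{Analysis}

It remains to show that each solution can keep its load small at \emph{all} nodes of some selection. Small expected load at each node is not enough for this. The cost of a cut may be concentrated on a single atom, and it may then follow that atom all the way to a leaf.

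Two observations help. At any depth, only a few descendants can inherit much of the present load, because it is divided among them. Moreover, by Lemma~\ref{lem:hier}(d), the expected new cost that reaches any one descendant, outside its pinned atoms, decreases geometrically with the depth. So little new cost arrives where it could cause an overflow. The following potential measures future overflow.

\begin{defn}
For a position $u$ and a map $\mu:E\to\mathbb R_{\geq0}$, let
\[
\Psi_u(\mu)=\sum_{z\succeq u}\lambda^{|z|-|u|}\ \Ex\Bigl[\bigl(\mu(A(u,z)\setminus P_z)-L\bigr)_+\Bigr].
\]
The expectation is over auxiliary thresholds, independent and uniform in $(0,1)$, at $u$ and at all positions below it. A node $s$ with position $u$ is \emph{safe} for a solution $\sigma$ if $\Psi_u(\mu_s)\leq L$.
\end{defn}

The root is safe. The term $z=u$ shows that a safe node satisfies
\begin{equation}\label{eq:safe}
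\mu_s(E\setminus P_u)\leq2L .
\end{equation}
By Lemma~\ref{lem:view}, its partial view contains $\sigma[\partial A_s]$. Whether a node is safe depends only on $\sigma$, on its position, and on the thresholds it inherits.

\begin{lemma}\label{lem:step}
Let $s$ be an internal node that is safe for $\sigma$. For a threshold drawn as in step~3, both nodes of the resulting split are safe for $\sigma$ with probability at least $1/100$.
\end{lemma}

\begin{proof}
Let $u$ be the position of $s$, and write $\mu=\mu_s$ and $\nu=\nu_{u,\theta}$. First let $\theta$ be uniform in $(0,1)$. For $x\geq0$ and $0\leq t\leq L/2$,
\begin{equation}\label{eq:hinge}
(x+t-L)_+\leq(x-L)_++\frac{2xt}{L}.
\end{equation}
Indeed, the left-hand side is $0$ if $x\leq L/2$, and $t\leq2xt/L$ otherwise.

For $i\in\{0,1\}$ and $z\succeq ui$, put
\[
x_z=\mu(A(u,z)\setminus P_z),\qquad t_z=\nu(A(ui,z)\setminus P_z).
\]
Here the threshold at $u$ is $\theta$, and the thresholds below $u$ are the auxiliary ones. By~\eqref{eq:load}, $\mu_{s_i}(A(ui,z)\setminus P_z)=x_z+t_z$.

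Let $Z=\Psi_{u0}(\mu_{s_0})+\Psi_{u1}(\mu_{s_1})$ if $\nu(E)\leq L/2$, and let $Z=0$ otherwise. By~\eqref{eq:hinge} and the definition of $\Psi_u$,
\begin{equation}\label{eq:drift}
\Ex[Z]\leq\frac{\Psi_u(\mu)}{\lambda}+\frac2L\sum_{i=0}^1\sum_{z\succeq ui}\lambda^{|z|-|ui|}\,\Ex[x_zt_z].
\end{equation}

To bound the last sum, fix the auxiliary thresholds and let $\mu'=\mu\mathbf 1_{E\setminus P_u}$. By Lemma~\ref{lem:hier}(c), $x_z\leq\mu'(A(ui,z))$. This upper bound does not depend on $\theta$, and neither does the set $A(ui,z)\setminus P_z$. With $d=|z|-|ui|$, Lemmas~\ref{lem:cost}(c) and~\ref{lem:hier}(d) give
\[
\Ex_\theta[x_zt_z]\leq\mu'(A(ui,z))\cdot3Y\kappa^{-d}.
\]
For fixed $i$ and $d$, the sets $A(ui,z)$ are disjoint, and $\mu'(E)\leq2L$ by~\eqref{eq:safe}. So the sum over these $z$ is at most $6LY\kappa^{-d}$. Since $\sum_{d\geq0}(\lambda/\kappa)^d=52$ and $\Psi_u(\mu)\leq L$, inequality~\eqref{eq:drift} yields
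\[
\Ex[Z]\leq\tfrac{50}{51}L+1248\,Y .
\]
Also, $\Ex[\nu(E)]\leq3k$ by Lemma~\ref{lem:cost}(c). If one of the two children is unsafe, then $Z>L$ or $\nu(E)>L/2$. By Markov's inequality, this has probability at most
\[
\frac{50}{51}+\frac{1248\,Y+6k}{L}<1-\frac1{80}.
\]

Finally, the values of $\psi_u$ divide $(0,1)$ into at most $m+1$ intervals, and the split and its loads are constant on each of them. Passing from the uniform distribution to the grid of step~3 decreases the probability of each interval by at most $1/M$. The success probability is thus at least $1/80-1/400=1/100$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:cut}, step~1 stops no later than at $\max\{2,\lceil\adw(\HG)\rceil\}$. The analysis above uses only the properties of the returned cuts, so it applies to the value at which step~1 stops.

Fix a solution $\sigma$ and one execution of steps 2--4. Call a node \emph{successful} if its subtree has a selection all of whose nodes are safe for $\sigma$. We claim that a safe node is successful with probability at least $1/2$, conditioned on the thresholds it inherits. This is clear at a leaf. Consider a split of a safe internal node. By Lemma~\ref{lem:step}, both of its nodes are safe with probability at least $1/100$. Their subtrees use independent randomness, so by induction both are then successful with probability at least $1/4$. The $400$ splits are independent. All of them fail with probability at most $(1-1/400)^{400}<1/2$, which proves the claim.

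Thus each execution accepts $\sigma$ with probability at least $1/2$. There are at most $N^m$ solutions. By a union bound, step~5 accepts all of them with probability at least $1-2^{-r}$.

Each execution creates at most $800^{D+1}=m^{O(1)}$ nodes. Since $L=O(w\log w)$, Lemma~\ref{lem:view} gives the remaining bounds.
\end{proof}

\section{Factorization, Counting, and Optimization}\label{sec:apps}

\subsection{Polynomial-Size Circuits}

Theorem~\ref{thm:main} and Proposition~\ref{prop:circuit} give the following at once.

\begin{cor}\label{cor:circuit}
Given $I$, $O$, and $r$, one can compute a circuit of depth $O(\log m)$ in randomized time $(r\|I\|)^{O(1)}N^{O(w\log w)}$, with $w$ as in Theorem~\ref{thm:main}. The circuit always computes a subset of $\Phi^{\DB}[O]$. With probability at least $1-2^{-r}$, it computes $\Phi^{\DB}[O]$ exactly.
\end{cor}

Berkholz and Vinall-Smeeth~\cite{BV} proved an unconditional lower bound with the following consequence. If a recursively enumerable class of hypergraphs has unbounded submodular width, then there is no bound of the form $f(\HG)\|I\|^{O(1)}$ on the circuit size of the solution sets of its instances. Combining it with Corollary~\ref{cor:circuit} gives an exact characterization.

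\begin{theorem}\label{thm:dichotomy}
For a recursively enumerable class $\mathcal C$ of hypergraphs, the following are equivalent.
\begin{enumerate}
\item[(1)] $\mathcal C$ has bounded submodular width.
\item[(2)] Circuits for the solution sets of instances over $\mathcal C$ can be computed in randomized polynomial time with bounded error.
\item[(3)] These solution sets have circuits of size $\|I\|^{O(1)}$.
\item[(4)] They have circuits of size $f(\HG)\|I\|^{O(1)}$ for some computable $f$.
\end{enumerate}
\end{theorem}

\begin{proof}
Corollary~\ref{cor:circuit} gives $(1)\Rightarrow(2)$. The implications $(2)\Rightarrow(3)\Rightarrow(4)$ are immediate, and $(4)\Rightarrow(1)$ is the result of~\cite{BV}.
\end{proof}

\subsection{Counting and Sampling Answers}

A Boolean DNNF circuit is built from literals, disjunctions, and conjunctions whose inputs share no variable. We use the following theorem of Meel and de~Colnet.

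\begin{proposition}[\cite{MdC}]\label{prop:dnnf}
Given a Boolean DNNF circuit $C$ and $\varepsilon,\delta\in(0,1)$, the number of models of $C$ can be estimated within a factor $1\pm\varepsilon$, with probability at least $1-\delta$, in time polynomial in $|C|$, $1/\varepsilon$, and $\log(1/\delta)$.
\end{proposition}

\begin{theorem}\label{thm:fpras}
Let $\mathcal C$ be a class of hypergraphs of bounded submodular width. Given an instance $I$ over $\mathcal C$, any set $O$ of output variables, and $\varepsilon,\delta\in(0,1)$, the following can be done in randomized time polynomial in $\|I\|$, $1/\varepsilon$, and $\log(1/\delta)$:
\begin{enumerate}
\item[(a)] estimate $|\Phi^{\DB}[O]|$ within a factor $1\pm\varepsilon$, with probability at least $1-\delta$;
\item[(b)] if there is a solution, draw a sample whose distribution is within total variation distance $\varepsilon$ of the uniform distribution on $\Phi^{\DB}[O]$.
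\end{enumerate}
\end{theorem}

\begin{proof}
(a) Build the circuit of Corollary~\ref{cor:circuit} with $2^{-r}\leq\delta/2$. Encode the domain values by distinct bit strings of one common length, and give each output variable its own block of Boolean variables. Replace each input $v/a$ by the conjunction saying that the block of $v$ spells $a$. Replace $\cup$ by $\vee$ and $\times$ by $\wedge$. The result is a DNNF circuit whose models correspond bijectively to the assignments computed by the original circuit. Apply Proposition~\ref{prop:dnnf} with error probability $\delta/2$.

(b) We use the standard reduction from sampling to counting~\cite{JVV}. Build the circuit with $2^{-r}\leq\varepsilon/4$. To condition it on $v=a$, replace the inputs $v/b$ with $b\neq a$ by the empty set. Assign the output variables one at a time, choosing each value with probability proportional to the estimated number of answers that remain. Use relative error $\varepsilon/(8|V|)$, and make the total failure probability of all estimates at most $\varepsilon/4$. When the estimates are accurate, each step is within total variation distance $\varepsilon/(2|V|)$ of the exact conditional distribution. The errors sum to at most $\varepsilon$.
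\end{proof}

The theorem extends to unions of conjunctive queries over $\mathcal C$ with common output variables: join their circuits by one more $\cup$-gate.

\subsection{Computing the Best Answers}

Let $\oplus$ be a commutative and associative operator on a totally ordered set of weights. Assume that it distributes over $\max$, that is, it is monotone. A \emph{valuation} combines by $\oplus$ a list of weight functions, each defined on variables of a single atom. As in~\cite{GGS}, weights can be evaluated, combined, and compared in unit time. The value of an answer is the best value of a solution extending it. \textsc{Max} asks for a best answer, and \textsc{Top}-$K$ asks for the $K$ best distinct answers in order.

\begin{theorem}\label{thm:opt}
On every class of bounded submodular width, the following tasks have randomized algorithms whose entire output is correct with probability at least $1-2^{-\|I\|}$.
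\begin{enumerate}
\item[(a)] For every such operator $\oplus$, solve \textsc{Max} in polynomial time and \textsc{Top}-$K$ with polynomial delay.
\item[(b)] Fix $\ell$. Given $\varepsilon\in(0,1)$ and additive valuations $\mathcal F_1,\dots,\mathcal F_\ell$ with non-negative integer weights in binary, compute a set of solutions that contains, for every solution $\sigma$, some $\tau$ with $(1+\varepsilon)\mathcal F_j(\tau)\geq\mathcal F_j(\sigma)$ for all $j$. The time is polynomial in the input size and $1/\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Compute one scheme with $r=\|I\|$, and suppose that it accepts all solutions. Everything that follows is deterministic. Attach each weight function to an atom containing its variables.

(a) Evaluate~\eqref{eq:rec} bottom-up, keeping in each non-empty set $\Acc(s,\alpha)$ one assignment that is best for the functions attached to $A_s$. Each term of~\eqref{eq:rec} combines its two parts freely, so monotonicity makes this correct. This solves \textsc{Max}.

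Restricting the values of some variables only deletes tuples at the leaves, so the same scheme solves all restricted problems. Now apply Lawler's method~\cite{Law}. When the best answer of a restricted problem is output, divide its remaining answers into at most $|O|$ restricted problems, according to the first output variable on which they differ from that answer. Keep the non-empty problems in a priority queue ordered by their optima. Each answer costs at most $|O|$ evaluations of the scheme and $|O|+1$ queue operations.

(b) Let $\beta=1+\varepsilon/(2D+2)$. Divide each of the $\ell$ axes into $\{0\}$ and the intervals $[\beta^j,\beta^{j+1})$. Evaluate~\eqref{eq:rec}, keeping one assignment for each pair $(s,\alpha)$ and each cell of the resulting grid that is reached. The number of relevant cells is polynomial. Each of the $D+1$ levels loses a factor of at most $\beta$ in each criterion, and $\beta^{D+1}\leq1+\varepsilon$.
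\end{proof}

\begin{remark}
The nodes on one level of a scheme can be evaluated simultaneously. Once the scheme is available, the optimum is therefore computed in $O(\log\|I\|)$ parallel steps of weighted joins, projections, and unions on polynomial-size relations. This matches the logarithmic number of steps obtained in~\cite{GGS} from a single tree projection. We do not claim a parallel construction of the scheme itself.
\end{remark}

\section{Further Related Work}\label{sec:related}

\paragraph{Data-Dependent Decompositions}
Using different decompositions for different solutions goes back to degree splitting~\cite{AYZ}, and in general form to Marx~\cite{M13}. The algorithms of~\cite{ANS,AC} attain essentially the submodular width itself as the exponent of $N$ for a fixed query. Our exponent is larger, by a logarithmic factor and a very large constant. Our gain is the polynomial dependence on the query. Further circuit lower bounds in terms of adaptive width are given in~\cite{Map}.

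\paragraph{Rounding Fractional Separators}
Marx~\cite{M13} showed that a fractional separator can be rounded with constant loss when the cost is derived from one given submodular function. Lemma~\ref{lem:cost} is a counterpart for one given solution, with a predictor that is the same for all solutions and with costs located at individual atoms. Its geometric mean is the device behind H\"older-type bounds on join sizes~\cite{NPRR}.

Korchemna, Lokshtanov, Saurabh, Surianarayanan, and Xue~\cite{KLSSX} round fractional separators to separators of small fractional cover number. They show that a logarithmic loss is unavoidable there. Lemma~\ref{lem:cut} adapts the linear program and the ball-growing stage of their method, and stops before that rounding. Lanzinger~\cite{Lan} relates fractional hypertree width to adaptive width with the same logarithmic loss.

\paragraph{Recursive Constructions}
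Balancing the inherited boundary at each step is the method of Robertson and Seymour~\cite{RS}. Making a constant number of independent attempts at each level of a shallow recursion is familiar from Karger and Stein~\cite{KS}. The grid in Theorem~\ref{thm:opt}(b) is the usual one for approximate Pareto sets~\cite{PY}. The main new ingredient is Lemma~\ref{lem:step}. It allows one hierarchy, balanced only for expected costs, to serve every solution at every node of a selection.

\section{Conclusion}\label{sec:concl}

Submodular width fits the tree projection framework once views may be incomplete and solutions may choose among alternative splits. For bounded width, polynomially many alternatives suffice and can be found at random. This gives polynomial-size factorized representations on all recursively enumerable classes where fixed-parameter ones exist, and an FPRAS for counting answers on those classes.

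Three questions remain. The first is whether the scheme can be computed deterministically. The second is whether it can be made unambiguous at polynomial cost. Our solutions may be accepted by several selections, so the circuits do not directly support exact counting. The third is whether answers can be approximately counted in polynomial time when arbitrary views are supplied from outside and a tree projection is only promised to exist. Our construction builds its own views and does not cover that setting.

\begin{thebibliography}{99}

\bibitem{AC} M.~Abo Khamis and H.~Chen. Jaguar: A primal algorithm for conjunctive query evaluation in submodular-width time. arXiv:2603.13624, 2026.

\bibitem{ANS} M.~Abo Khamis, H.~Q. Ngo, and D.~Suciu. What do Shannon-type inequalities, submodular width, and disjunctive Datalog have to do with one another? In \emph{Proc.\ of PODS}, 2017.

\bibitem{AYZ} N.~Alon, R.~Yuster, and U.~Zwick. Finding and counting given length cycles. \emph{Algorithmica}, 17(3), 1997.

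\bibitem{ACJR} M.~Arenas, L.~A. Croquevielle, R.~Jayaram, and C.~Riveros. When is approximate counting for conjunctive queries tractable? In \emph{Proc.\ of STOC}, 2021. arXiv:2005.10029.

\bibitem{BV} C.~Berkholz and H.~Vinall-Smeeth. Factorised representations of join queries: Tight bounds and a new dichotomy. arXiv preprint, 2025.

\bibitem{Dar} A.~Darwiche. Decomposable negation normal form. \emph{Journal of the ACM}, 48(4), 2001.

\bibitem{FGRZ} J.~Focke, L.~A. Goldberg, M.~Roth, and S.~\v{Z}ivn\'y. Approximately counting answers to conjunctive queries with disequalities and negations. In \emph{Proc.\ of PODS}, 2022. arXiv:2103.12468.

\bibitem{GS} N.~Goodman and O.~Shmueli. The tree projection theorem and relational query processing. \emph{Journal of Computer and System Sciences}, 28(1), 1984.

\bibitem{GGS} G.~Gottlob, G.~Greco, and F.~Scarcello. Tree projections and constraint optimization problems: Fixed-parameter tractability and parallel algorithms. arXiv:1711.05216, 2017.

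\bibitem{JVV} M.~Jerrum, L.~Valiant, and V.~Vazirani. Random generation of combinatorial structures from a uniform distribution. \emph{Theoretical Computer Science}, 43, 1986.

\bibitem{KS} D.~Karger and C.~Stein. A new approach to the minimum cut problem. \emph{Journal of the ACM}, 43(4), 1996.

\bibitem{KLSSX} V.~Korchemna, D.~Lokshtanov, S.~Saurabh, V.~Surianarayanan, and J.~Xue. Efficient approximation of fractional hypertree width. In \emph{Proc.\ of FOCS}, 2024. arXiv:2409.20172.

\bibitem{Lan} M.~Lanzinger. FPT iff PTIME for homomorphism problems on sparse-incidence and bounded-independence patterns. arXiv:2609.21840, 2026.

\bibitem{Law} E.~L. Lawler. A procedure for computing the $K$ best solutions to discrete optimization problems and its application to the shortest path problem. \emph{Management Science}, 18(7), 1972.

\bibitem{LR} T.~Leighton and S.~Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. \emph{Journal of the ACM}, 46(6), 1999.

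\bibitem{M11} D.~Marx. Tractable structures for constraint satisfaction with truth tables. \emph{Theory of Computing Systems}, 48(3), 2011.

\bibitem{M13} D.~Marx. Tractable hypergraph properties for constraint satisfaction and conjunctive queries. \emph{Journal of the ACM}, 60(6), 2013.

\bibitem{MdC} K.~S. Meel and A.~de Colnet. \#CFG and \#DNNF admit FPRAS. arXiv:2406.18224, 2024.

\bibitem{NPRR} H.~Q. Ngo, E.~Porat, C.~R\'e, and A.~Rudra. Worst-case optimal join algorithms. \emph{Journal of the ACM}, 65(3), 2018.

\bibitem{OZ} D.~Olteanu and J.~Z\'avodn\'y. Size bounds for factorised representations of query results. \emph{ACM Transactions on Database Systems}, 40(1), 2015.

\bibitem{PY} C.~H. Papadimitriou and M.~Yannakakis. On the approximability of trade-offs and optimal access of web sources. In \emph{Proc.\ of FOCS}, 2000.

\bibitem{PS} R.~Pichler and S.~Skritek. Tractable counting of the answers to conjunctive queries. \emph{Journal of Computer and System Sciences}, 79(6), 2013.

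\bibitem{RS} N.~Robertson and P.~D. Seymour. Graph minors. XIII. The disjoint paths problem. \emph{Journal of Combinatorial Theory, Series B}, 63(1), 1995.

\bibitem{Map} A tractable circuit map for join queries. arXiv:2612.46474.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:cut}}

For $x:V\to\mathbb R_{\geq0}$, let $\rho^*(x)$ be the least value of $\gamma(E)$ over all $\gamma\geq0$ with $\sum_{e\ni v}\gamma(e)\geq x(v)$ for every $v$. By linear programming duality, $\rho^*(x)$ is the maximum of $\sum_vc(v)x(v)$ over all fractional independent sets $c$.

A \emph{chain} from an atom $e$ to an atom $f$ is a sequence $e=e_0,v_1,e_1,\dots,v_l,e_l=f$ in which $v_j$ occurs in both $e_{j-1}$ and $e_j$. Its length is $\sum_jx(v_j)$. Let $d_x(e,f)$ be the least length of such a chain, or $\infty$ if there is none.

\subsection{A Linear Program}

Call $x\in[0,1]^V$ \emph{spreading} if
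\[
\sum_{e,f}p(e)p(f)\min\{1,d_x(e,f)\}\geq\tfrac12 .
\]
This condition has a linear description of polynomial size. Introduce numbers $d(e,f)\in[0,1]$ with $d(e,e)=0$, require $d(e,f')\leq d(e,f)+x(v)$ whenever $v$ occurs in $f$ and $f'$, and require $\sum_{e,f}p(e)p(f)d(e,f)\geq1/2$. So the spreading vectors form a polytope, and we can minimize $\rho^*(x)$ over it in polynomial time.

We claim that the minimum is at most $\adw(\HG)$. Fix a fractional independent set $c$, and take a tree decomposition whose bags have $c$-weight at most $\adw(\HG)$. Attach each atom to a node whose bag contains its scope. Choose a node such that each component left by its removal carries atoms of total $p$-mass at most $1/2$, and let $S$ be its bag.

Two distinct atoms that share a variable outside $S$ are attached to the same component. Since single atoms also have mass at most $1/2$, every class of atoms at mutual $d_{\mathbf 1_S}$-distance $0$ has mass at most $1/2$. All other distances are at least $1$. Hence $\mathbf 1_S$ is spreading, and $c(S)\leq\adw(\HG)$. The claim follows by the minimax theorem.

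If the minimum exceeds $w$, report that $\adw(\HG)>w$. Otherwise we have a spreading $x$ with $\rho^*(x)\leq w$.

\subsection{From Distances to a Fractional Cut}

Put $\eta=1/100$ and $h=\lceil\log_2(400w)\rceil$. We construct a fractional cut $\psi$ with the required balance and with $\Delta\leq(h/\eta)x$. It then has a cover of total weight at most $100wh$. Rounding the cover up to multiples of $1/m$ adds at most $1$, which proves the lemma.

Call a variable \emph{light} if $x(v)\leq\eta$. A \emph{block} is a maximal set of atoms connected by chains of light variables.

Suppose first that every block has mass at most $11/12$. Then some union of blocks has mass in $[1/12,11/12]$: either one block does, or all blocks have mass below $1/12$ and can be added one at a time. Let $\psi$ be the indicator of this union. Light variables have spread $0$, so $\Delta\leq x/\eta$.

Otherwise some block $Q$ has mass greater than $11/12$. Choose a maximal set of \emph{centers} in $Q$ at pairwise distance greater than $4\eta$, and let $t$ be their number. The closed balls of radius $4\eta$ around the centers cover $Q$.

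\paragraph{There are at most $200w$ centers}
We may assume that $t\geq2$. From each center, take a chain of light variables to another center, using as few variables as possible. Non-consecutive variables of this chain share no atom. The chain has length greater than $4\eta$, and its shortest prefix of length at least $\eta$ has length at most $2\eta$. Variables in the prefixes of different centers are distinct and share no atom, since otherwise the two centers would be at distance at most $4\eta$.

From each prefix take the variables in odd places or those in even places, whichever have larger $x$-weight. Together they form a set with at most one variable in each atom and with $x$-weight at least $t\eta/2$. Its indicator is a fractional independent set. Hence $t\eta/2\leq\rho^*(x)\leq w$.

\paragraph{Small balls have mass at most $3/4$}
A ball of radius at most $5\eta$ has diameter at most $1/10$. If its mass is $b$, the spreading condition gives $1/2\leq1-\frac9{10}b^2$. So $b\leq3/4$.

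\paragraph{Ball growing}
Write $\mathit{Ball}(a,\varrho)$ for the closed ball of radius $\varrho$ around $a$. We maintain sets $A\subseteq Z$ of atoms, both initially empty, such that $p(Z)\leq2p(A)$ and $Z$ contains every atom within distance $\eta/h$ of $A$.

While $p(A)<1/12$, we have $p(Q\setminus Z)>1/2$. So some center $a$ satisfies $p(\mathit{Ball}(a,4\eta)\setminus Z)\geq1/(2t)$. For $0\leq j\leq h$, let $U_j=\mathit{Ball}(a,4\eta+j\eta/h)\setminus Z$. Since $2^h\geq2t$, there is a $j<h$ with $p(U_{j+1})\leq2p(U_j)$. Add $U_j$ to $A$ and $U_{j+1}$ to $Z$. This preserves both invariants and increases $p(A)$ by at least $1/(2t)$.

When the loop ends, $p(A)\geq1/12$. Before the last iteration $p(Z)<1/6$, and that iteration adds mass at most $3/4$. Hence $p(E\setminus Z)\geq1/12$. Define
\[
\psi(e)=\min\{1,\ (h/\eta)\,d_x(e,A)\}.
\]
This function is $0$ on $A$ and $1$ outside $Z$. Any two atoms containing $v$ are at distance at most $x(v)$, so $\Delta\leq(h/\eta)x$, as required. \qed

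\end{document}
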